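# The Best Event to Condition On When Estimating the Ratio of Two Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two proportional functions are observed at $n$ points in Gaussian noise of known variance. Markovic and Wang bounded the mean squared loss for the ratio by $O(1/n)$, conditional on an event that can be checked from the data, assuming the signal is as strong as that event suggests. We find the minimax conditional loss without this assumption. Let the ratio be bounded, let the signal energy be at least $\lambda$, and let the event be designed for energy $\Lambda$, where $\sqrt n\ll\lambda\le\Lambda/2$ and $\Lambda=O(n)$. Conditional on their event, the minimax loss has order $\sqrt n/\lambda$, the square root of the unconditional minimax loss. Conditional on the best event that is likely at all energies above $\Lambda$, it has order $n/(\lambda\Lambda)$, as if the energy were $\sqrt{\lambda\Lambda}$. For angular loss and an unrestricted ratio, we find the exact constant when $\Lambda=\beta n$ and $1\ll\lambda\ll n$.

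## 1. Introduction

An experimenter who measures the ratio of two signals often reports it only when the denominator looks safely away from zero. The accuracy of the reported values is then a conditional quantity, and it depends on the reporting rule. We study this dependence in the model of Markovic and Wang [13],
$$x_i=rf(t_i)+z_i,\qquad y_i=f(t_i)+w_i\qquad(i=1,\dots,n),$$
where $f$ is unknown and the errors are independent centered normal variables. Except in Section 3 their variances are known, and we rescale them to one. We use the following notation.

- $X=(x_i)$ and $Y=(y_i)$ are the data, and $\mu=(f(t_i))$ is an arbitrary vector in $\mathbb R^n$.
- $s=(1+r^2)\|\mu\|^2$ is the *energy* of the signal.
- $\Theta(\lambda)=\{(r,\mu):|r|\le R,\ s\ge\lambda\}$, where $R>0$ is fixed.
- A *check* is an event $A$ of positive probability, determined by the data and possibly by independent randomization. It *accepts level* $\Lambda$ if $\mathbb P(A)\ge1/2$ throughout $\Theta(\Lambda)$.

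The minimax conditional loss of a check is
$$\mathcal R(A,\lambda)=\inf_{\tilde r}\ \sup_{\Theta(\lambda)}\ \mathbb E\big[(\tilde r-r)^2\mid A\big].$$
Without conditioning, the minimax loss has the order
$$\rho(\lambda)=\min\Big\{1,\ \frac1\lambda+\frac n{\lambda^2}\Big\},$$
which is familiar from the equivalent model with many weak instruments [5, 6].

Let $D=\|Y\|^2-n$. Markovic and Wang propose the check $\{|D|>\beta n\}$. They prove that $\langle X,Y\rangle/D$ has conditional loss $O(1/n)$ if $\|\mu\|^2=\Theta(n)$ and $\|\mu\|^2\ge\beta n$ [13, Proposition 2.3]. As they observe, the last condition is prior knowledge about $f$. Our first result shows that it cannot be relaxed by any constant factor, whatever estimator is used.

**Theorem 1.1.** *Fix $R,B>0$ and $\gamma\in(0,1)$. For all large $n$, uniformly in $\sqrt n\le\Lambda\le Bn$ and $0<\lambda\le\gamma\Lambda$,*
$$\mathcal R\big(\{|D|>\Lambda\},\lambda\big)\asymp\min\Big\{1,\frac{\sqrt n}{\lambda}\Big\}.$$

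The lower bound uses only signals with $\lambda\le\|\mu\|^2\le\lambda/\sqrt\gamma$. So if the assumption of [13] is weakened to $\|\mu\|^2\ge0.99\beta n$, the best possible conditional loss rises from order $n^{-1}$ to order $n^{-1/2}$.

A different check makes conditioning helpful. Define $G\ge0$ and $\hat\theta$ (modulo $\pi$) by
$$S=\|Y\|^2-\|X\|^2+2\mathrm i\langle X,Y\rangle=Ge^{2\mathrm i\hat\theta}.$$
Then $G$ is the gap between the eigenvalues of the Gram matrix of $X$ and $Y$, and $\tan\hat\theta$ is the classical orthogonal regression slope. Let $\hat r$ be this slope clipped to $[-R,R]$.

**Theorem 1.2.** *There is an absolute constant $C_0\ge2$ such that, for all $n\ge1$, $\Lambda\ge C_0\sqrt n$ and $0<\lambda\le\Lambda$,*
$$\inf_{A\text{ accepts level }\Lambda}\mathcal R(A,\lambda)\asymp\rho\big(\sqrt{\lambda\Lambda}\big),$$
*with constants depending only on $R$. The check $\{G\ge\Lambda/2\}$ and the estimator $\hat r$ attain this order for all $\lambda$ simultaneously. On $\Theta(\Lambda)$, this check fails with probability at most $C\exp(-c\min\{\Lambda,\Lambda^2/n\})$.*

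Thus a signal of energy $\lambda$ that passes the best check for level $\Lambda$ is as informative as a signal whose energy is the geometric mean of the two. For $\Lambda=\beta n$ and $\sqrt n\le\lambda\le\gamma\beta n$, the orders compare as follows.

| Conditioning event | Minimax loss |
|---|---|
| the check of [13] | $\sqrt n/\lambda$ |
| none | $n/\lambda^2$ |
| the best check accepting level $\beta n$ | $1/\lambda$ |

The last row is the unconditional rate that one would have if $f$ were known. It remains valid for $1\ll\lambda\ll\sqrt n$, where uniformly consistent estimation is impossible without conditioning.

Such a gain occurs only when the signal rarely passes the check. The next theorem gives the full tradeoff.

**Theorem 1.3.** *For all $n\ge1$, $\lambda>0$ and $K\ge1$, with constants depending only on $R$,*
$$\inf\big\{\mathcal R(A,\lambda):\ \mathbb P(A)\ge e^{-K}\text{ on }\Theta(\lambda)\big\}\asymp\rho\big(\sqrt{\lambda\Gamma}\big),\qquad\Gamma=\lambda+K+\sqrt{nK}.$$

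**Remark 1.4.** The lower bounds draw the direction of $\mu$ uniformly at random. The hypotheses of [13, Proposition 2.3] allow this, since they involve only $\|\mu\|$. If $\mu$ lies in a known subspace of dimension $k$, Theorems 1.2 and 1.3 hold with $k$ in place of $n$, because the other coordinates act as independent randomization.

**Earlier work.** Thresholding $D$ corresponds to screening on the first-stage $F$ statistic in instrumental variables regression. Thresholds of order $\sqrt n$ are analogous to the pretest of Mikusheva and Sun [14]. Screening on $F$ is known to distort standard estimators and tests [3, 12], and Bi, Kang and Taylor [4] construct tests that remain valid after it. That selection uses up Fisher information is a theme of [8]. Theorem 1.1 measures the damage that no estimator can repair.

The closest precursor of Theorem 1.2 is the work of Forchini and Hillier [9]. They argue that precision should be assessed conditionally on an identification statistic, and they study conditional distributions of particular estimators. The idea goes back to Fisher's circle problem [7]. The invariance reduction that we use is classical; Chamberlain [5] applies it to unconditional minimax estimation. Improving precision by abstaining has been studied in quantum metrology [10]. To our knowledge, the conditional minimax rates above and the constant in Section 2 are new.

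**Techniques used in the proofs.** For Theorem 1.1, we show that the check pins $\|Y\|^2$ near its threshold, which erases almost all information in $Y$ about $\|\mu\|$. A two-point argument then applies. For the upper bounds in Theorems 1.2 and 1.3, we use the exact law of $\hat\theta$ given the eigenvalues. The lower bounds must cover arbitrary checks, and a check can inflate the Fisher information at a chosen value of $r$. The excess is a second derivative in the parameter, so integration by parts controls it inside the van Trees inequality.

**Outline of the paper.** Section 2 gives the exact constant for weak signals when $\Lambda=\beta n$. Sections 3 and 4 extend the rate $1/\lambda$ to unknown variances and to unequal observation times. Section 5 lists open questions, and Section 6 contains all proofs.

## 2. The Special Case of $\Lambda=\beta n$

To obtain an exact constant, we use a loss that treats the two signals symmetrically. For $r=\tan\theta$ and $\tilde r=\tan\tilde\theta$, the *angular loss* is
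$$\sin^2(\tilde\theta-\theta)=\frac{(\tilde r-r)^2}{(1+r^2)(1+\tilde r^2)}.$$
Let $\mathcal R^\circ(\lambda,\Lambda)$ be the infimum in Theorem 1.2 for this loss, with $r$ ranging over all of $\mathbb R$ in both $\Theta(\lambda)$ and $\Theta(\Lambda)$. Define
$$I(g)=\frac12\Big(\sqrt{1+g^2}-1-\log\frac{1+\sqrt{1+g^2}}2\Big),\qquad J(\beta)=\frac{\beta-\log(1+\beta)}2 .$$

**Theorem 2.1.** *Fix $\beta>0$, and let $g_\beta$ be the positive solution of $I(g_\beta)=J(\beta)$. If $\lambda\to\infty$ and $\lambda/n\to0$, then*
$$\mathcal R^\circ(\lambda,\beta n)=\frac{1+o(1)}{g_\beta\,\lambda}.$$
*Moreover, $\beta<g_\beta<\sqrt2\,\beta$. Among checks of the form $\{G\ge t\}$ that accept level $\beta n$, the minimax loss is at least $(1-o(1))/(\beta\lambda)$.*

So the gap alone gives the optimal order but not the optimal constant. The constant is approached by raising the gap threshold to almost $g_\beta n$, and admitting strong signals through a second condition on the largest eigenvalue. Weak signals satisfy that second condition far more rarely than the first.

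## 3. Variance Estimation

Now let $z_i$ and $w_i$ have unknown variances $\sigma_1^2$ and $\sigma_2^2$, so that $s=(r^2/\sigma_1^2+1/\sigma_2^2)\|\mu\|^2$. In [13, Section 3], the variance is estimated from differences of neighboring observations, assuming $\|\nu\|^2=O(\sqrt n)$ for $\nu_j=\mu_{2j-1}-\mu_{2j}$. Conditioning on a rare event can bias such an estimate. We therefore keep the pairing but use a procedure that is equivariant under linear changes of the two channels.

Let $n$ be even. Let $Z$ be the $n\times2$ matrix $(X,Y)$, with rows $Z_i$, and let $Z_+$ have rows $(Z_{2j-1}+Z_{2j})/\sqrt2$. Put $W=Z^TZ$ and $W_+=Z_+^TZ_+$. Let $\tau_1\ge\tau_2$ be the eigenvalues of $W_+W^{-1}$, and let $(v_1,v_2)^T$ be an eigenvector for $\tau_1$. Let $\check r$ be $v_1/v_2$ clipped to $[-R,R]$. This is the limited information maximum likelihood estimator [2], with the pairs as instruments.

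**Proposition 3.1.** *Fix $R\ge1$ and $0<\beta\le B$. There are $c_0,C>0$ such that the following holds for large even $n$. Suppose that*
$$|r|\le R,\qquad R^{-1}\le\sigma_1/\sigma_2\le R,\qquad 0<s\le Bn,\qquad\|\nu\|^2\le c_0\|\mu\|^2 .$$
*Then the check $A=\{\tau_1-\tau_2\ge\beta/(4+4\beta)\}$ satisfies*
$$\mathbb E[(\check r-r)^2\mid A]\le C/s,$$
*and $\mathbb P(A)\ge1-C/n$ if $s\ge\beta n$. For $1\le\lambda\le\beta n$, no check accepting level $\beta n$ on this class achieves a worst-case loss of smaller order than $1/\lambda$ over $s\ge\lambda$.*

## 4. Discussion on Different Time Values

We return to unit variances. If $x_i$ is observed at a time $p_i\ne t_i$, then $\mathbb EX=r\mu+\zeta$ with $\zeta_i=r(f(p_i)-f(t_i))$. The condition $\|\zeta\|=O(1)$ of [13, Lemma 4.1] still suffices, even when the check has exponentially small probability.

**Proposition 4.1.** *Fix $R,\Delta>0$ and $0<\beta\le B$. Suppose that $|r|\le R$, $0<s\le Bn$ and $\|\zeta\|\le\Delta$. For large $n$, the check $A=\{G\ge\beta n/2\}$ satisfies $\mathbb E[(\hat r-r)^2\mid A]\le C/s$, and $\mathbb P(A)\ge1-C/n$ if $s\ge\beta n$.*

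## 5. Conclusion

When the signal may be weaker than expected, the choice of conditioning event changes the attainable rate. Checking the denominator replaces the minimax loss by its square root. Checking the eigenvalue gap raises the effective energy from $\lambda$ to $\sqrt{\lambda\Lambda}$, and no check accepting the same level does better in order.

We have not found the exact constant when $\lambda$ is proportional to $n$. Our arguments also rely on the rotational symmetry of Gaussian noise far into its tails. We do not know how much of the gain survives under other noise distributions.

## 6. Proofs

Constants $c,C$ depend only on the quantities fixed in the statement being proved.

Let $\ell_1\ge\ell_2$ be the eigenvalues of $W=Z^TZ$, so that $G=\ell_1-\ell_2$. Put $\theta=\arctan r$, $b=(\sin\theta,\cos\theta)^T$ and $\delta=\hat\theta-\theta$. Then $\mathbb EZ=\sqrt s\,ub^T$ for a unit vector $u$, and
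$$\|Zb\|^2=\ell_2+G\cos^2\delta=\ell_1-G\sin^2\delta .$$
The tangent is Lipschitz near $[-\arctan R,\arctan R]$, and $|\hat r-r|\le2R$. Hence
$$(\hat r-r)^2\le C\sin^2\delta\qquad(|r|\le R).\tag{1}$$

Let $U$ be uniform on the unit sphere of $\mathbb R^n$. Put $F(x)=F_n(x)=\mathbb Ee^{\sqrt xU_1}$ and $h=F'/F$. Let $\mathbb P_0$ be the law of pure noise, and let $\mathbb P_{\theta,s}$ be the law of the data when $u=U$. Then
$$\frac{d\mathbb P_{\theta,s}}{d\mathbb P_0}=e^{-s/2}F\big(s\|Zb\|^2\big).\tag{2}$$

We use two facts repeatedly. The law of $W$ does not depend on $u$, so it can be computed from (2). Also, a conditional loss under a prior is a weighted average of conditional losses, so it bounds their supremum from below.

The first lemma collects classical bounds on ratios of Bessel functions; compare [1].

**Lemma 6.1.** *For $x>0$ we have $-h(x)/(2x)\le h'(x)\le0$ and*
$$\frac1{2(n+\sqrt x)}\le h(x)\le\min\Big\{\frac1{2n},\ \frac1{n-1+\sqrt{(n-1)^2+4x}}\Big\}.$$
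*In particular, $h(x)\le1/(2\sqrt x)$ and $1\le F(x)\le e^{x/(2n)}$. If $T$ has the law of $U_1$ tilted by $e^{kU_1}$, then*
$$a(k):=\mathbb ET=2kh(k^2),\qquad\operatorname{Var}T=a'(k)\le\frac1n,\qquad\mathbb E(1-T^2)=2(n-1)h(k^2).$$

*Proof.* We have $F(x)=\prod_k(1+x/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order $n/2-1$ [16, Chapter XV]. So $h$ decreases from $h(0)=1/(2n)$. The power series of $F$ gives $4xF''+2nF'=F$, that is,
$$4x(h'+h^2)+2nh=1.\tag{3}$$
Differentiating $\log F(k^2)$ gives the formula for $a(k)$, and $\operatorname{Var}T=2h+4xh'$ at $x=k^2$. Hence $-2h\le4xh'\le0$. Substituting these two inequalities into (3) and solving the quadratics gives the bounds on $h$. Finally, $\mathbb ET^2=a'+a^2=1-2(n-1)h$ by (3). ∎

Let $M(\kappa)$ be the mean of $\sin^2t$ under the density proportional to $e^{-\kappa\sin^2t}$ on $[-\pi/2,\pi/2]$. The function $M$ is decreasing. By Laplace's method, $2\kappa M(\kappa)\to1$ as $\kappa\to\infty$, so $M(\kappa)\le C/\kappa$. Monotonicity of likelihood ratios gives the following comparison:
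$$\text{if $\delta$ has density}\propto e^{-\Psi(\sin^2\delta)}\text{ and }\kappa_1\le\Psi'\le\kappa_2,\text{ then }M(\kappa_2)\le\mathbb E\sin^2\delta\le M(\kappa_1).\tag{4}$$

**Lemma 6.2.** *For every $\theta$ and every $s>0$,*
$$M\Big(\frac{sG}{2n}\Big)\le\mathbb E[\sin^2\delta\mid\ell_1,\ell_2]\le M\Big(\frac{sG}{2(n+\sqrt{s\ell_1})}\Big).$$

*Proof.* Under $\mathbb P_0$, the angle $\hat\theta$ is uniform and independent of the eigenvalues. By (2), the conditional density of $\delta$ is proportional to $F(s\ell_1-sG\sin^2\delta)$. Apply (4) and Lemma 6.1. ∎

**Lemma 6.3.**

*(a) We have $\mathbb ES=se^{2\mathrm i\theta}$, $\mathbb E|S-\mathbb ES|^2=8(n+s)$ and $\mathbb E\sin^2\delta\le8\rho(s)$. For $t>0$,*
$$\mathbb P\big(|S-\mathbb ES|>C(\sqrt{(n+s)t}+t)\big)\le Ce^{-t}.$$

*(b) Every event $A$ satisfies $\mathbb P_{\theta,s}(A)\ge e^{-s/2}\mathbb P_0(A)$. For any mean matrix and any $p>1$,*
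$$\mathbb P(A)\le e^{(p-1)\|\mathbb EZ\|_F^2/2}\,\mathbb P_0(A)^{1-1/p}.$$

*(c) For every $C_1$ there is $C_2$ with the following property. If $\|\mathbb EZ\|_F^2\le C_1n$ and $\mathbb P(A)\ge e^{-C_1n}$, then, given $A$, both columns of $Z$ have squared norm in $[n/C_2,C_2n]$ with probability at least $1-e^{-n}$.*

*Proof.* (a) With $\xi_j=w_j+\mathrm iz_j$,
$$S=se^{2\mathrm i\theta}+2(1+\mathrm ir)\sum_j\mu_j\xi_j+\sum_j\xi_j^2 .$$
This gives the two moments. The tail bound follows from Gaussian tails and Bernstein's inequality. Also, $2|\sin\delta|=|S/G-e^{2\mathrm i\theta}|\le2|S-\mathbb ES|/s$.

(b) The first bound follows from $F\ge1$. The second is Hölder's inequality for the Gaussian likelihood ratio.

(c) By Chernoff's bound, the exceptional event has $\mathbb P_0$-probability at most $e^{-C_3n}$, where $C_3\to\infty$ as $C_2\to\infty$. Apply (b) with $p=2$ and divide by $\mathbb P(A)$. ∎

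**Proof of Theorem 1.1.** Write $A=\{|D|>\Lambda\}$, $V=\|Y\|^2$ and $v_0=n+\Lambda$.

*Lower bound.* Put $m_0=\lambda$ and $m_1=\lambda/\sqrt\gamma$. Both are at most $\sqrt\gamma\Lambda$. Under hypothesis $j\in\{0,1\}$, let $\mu=\sqrt{m_j}\,U$ and $r=r_j$, with $r_j$ chosen below.

We first compare the laws of $Y$. Its direction is uniform, and $V$ has density $p_j(v)\propto v^{n/2-1}e^{-v/2}F(m_jv)$. By Lemma 6.1,
$$\frac{n-2-v}{2v}\le(\log p_j)'(v)\le\frac{n+\sqrt{n^2+4m_jv}}{4v}-\frac12 .\tag{5}$$
The right side decreases in $v$. Since $n^2+4\Lambda v_0=(n+2\Lambda)^2$, its value at $v_0$ is at most
$$-\frac{\Lambda-m_j}{2(n+2\Lambda)}\le-\frac{c\Lambda}n .$$
Thus $\mathbb P(V>v_0)\le Cp_j(v_0)n/\Lambda$. For $0<x<1$,
$$\frac{p_j(n-nx)}{p_j(n+nx)}\le\Big(\frac{1-x}{1+x}\Big)^{n/2-1}e^{nx}\le e^2,$$
so also $\mathbb P(A)\le Cp_j(v_0)n/\Lambda$.

On the window $[v_0,v_0+n/\Lambda]$, the left side of (5) is at least $-2\Lambda/n$, and therefore $p_j\ge e^{-2}p_j(v_0)$. Consequently, given $A$, both laws of $Y$ dominate $c$ times the law with uniform direction and with $V$ uniform on the window.

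We next compare the laws of $X$ given $Y$. Define
$$d_j(v)=r_j\sqrt{m_j}\,a\big(\sqrt{m_jv}\big),\qquad r_0=\min\big\{R,\ (\sqrt n/(8\lambda))^{1/2}\big\},$$
and choose $r_1$ so that $d_1(v_0)=d_0(v_0)$. Since $a$ is increasing,
$$r_1^2m_1\le r_0^2m_0\le\sqrt n/8,\qquad 0<r_1\le\gamma^{1/4}r_0 .$$

Fix $Y$ with $V$ in the window, and put $\hat y=Y/\sqrt V$. Then $T=\langle U,\hat y\rangle$ has the tilted law of Lemma 6.1 with $k=\sqrt{m_jV}$. Given also $T$, the coordinate $\langle X,\hat y\rangle$ is $N(r_j\sqrt{m_j}T,1)$. Lemma 6.1 gives
$$\mathbb E\big[|r_j\sqrt{m_j}T-d_j(V)|\ \big|\ Y\big]\le n^{-1/4},\qquad|d_j(V)-d_j(v_0)|\le\frac{Rm_j}{2n^{3/2}}\cdot\frac n\Lambda\le\frac R{\sqrt n}.$$

Given $(Y,T)$, the part of $X$ orthogonal to $\hat y$ is independent of this coordinate. It is standard noise in dimension $n-1$ plus a uniformly directed vector of squared norm $q\le\sqrt n/8$. Its chi-squared divergence from standard noise is $F_{n-1}(q^2)-1\le e^{1/64}-1$.

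It follows that, under either hypothesis, the law of $X$ given $Y$ is within $1/8+o(1)$ of $N(d_0(v_0)\hat y,I_n)$ in total variation. The two joint densities given $A$ therefore have a minimum whose integral is at least $c$. For every estimator, the two conditional losses then sum to at least $c(r_0-r_1)^2/2\ge c'r_0^2$.

*Upper bound.* We may assume $\lambda\ge\sqrt n$. Put $m=\|\mu\|^2\ge\lambda/(1+R^2)$. By stochastic monotonicity of $V$,
$$\mathbb P(A)\ge\mathbb P_0(V>(1+B)n)\ge e^{-Cn}.$$
If $m\ge2Bn$, then $\mathbb P(A)\ge1/2$ by Chebyshev's inequality.

By Lemma 6.3(c), choose $C_2\ge B$ so that $E=\{n/C_2\le V\le C_2n\}$ satisfies $\mathbb P(E^c\mid A)\le e^{-n}$ whenever $m\le2Bn$. On $E^c$ we use $\hat r$. This contributes $O(e^{-n})$ to the conditional loss if $m\le2Bn$. Otherwise it contributes $O(1/n)$, by (1) and Lemma 6.3(a).

On $E$ we use an estimator with values in $[-R,R]$. If $m\ge2C_2n$, then $\mathbb P(E\mid A)=O(1/n)$. So it suffices to bound its loss given $V=v\in[n/C_2,C_2n]$, for $m\le2C_2n$. Define
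$$N_1=\frac{\langle X,Y\rangle}V,\qquad N_2=\frac{\|X\|^2-\langle X,Y\rangle^2/V}{n-1}-1 .$$
These are functions of $W$, so we may take $u=U$. Given $V=v$ and $T$, we have $\sqrt vN_1\sim N(r\sqrt mT,1)$, and $(n-1)(N_2+1)$ is noncentral $\chi^2_{n-1}$ with parameter $r^2m(1-T^2)$. Put $w=2mh(mv)$. Lemma 6.1 and the bound $\operatorname{Var}T^2\le4\operatorname{Var}T$ show that, given $V=v$,
$$\mathbb EN_1=rw,\qquad\mathbb EN_2=r^2w,\qquad\operatorname{Var}N_1+\operatorname{Var}N_2\le C/n .$$
Also $w\ge m/(n+\sqrt{mv})\ge2w_0$, where $w_0=c\lambda/n$ is known. Let $\tilde r$ be $N_2/N_1$ clipped to $[-t,t]$, where
$$t=\min\big\{R,\ \sqrt{(N_2)_+/w_0}\big\}.$$

If $r^2w\le n^{-1/2}$, its loss is at most $2r^2+2\mathbb E(N_2)_+/w_0\le C/(\sqrt n\,w_0)$.

Suppose instead that $r^2w>n^{-1/2}$. The event $t<|r|$ forces $N_2<r^2w/2$. It thus has probability at most $C/(nr^4w^2)$, and on it the error is at most $2|r|$. On $t\ge|r|$, we distinguish whether or not $|N_1-rw|\le|r|w/2$, and obtain
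$$|\tilde r-r|\le C\,\frac{|N_1-rw|+|N_2-r^2w|}{|r|w}.$$
The loss is therefore at most $C/(nr^2w^2)\le C/(\sqrt n\,w_0)$. In both cases it is $O(\sqrt n/\lambda)$. ∎

The next lemma is the lower bound for arbitrary checks.

**Lemma 6.4.** *Let $K\ge1$ and $\theta_0=\arctan R$. If $\mathbb P_{\theta,\lambda}(A)\ge e^{-K}$ for all $|\theta|\le\theta_0$, then $\mathcal R(A,\lambda)\ge c\rho(\sqrt{\lambda\Gamma})$, where $\Gamma=\lambda+K+\sqrt{nK}$. Only signals of energy $\lambda$ are needed.*

*Proof.* Let $\mathbb E_\theta^A$ denote expectation under $\mathbb P_{\theta,\lambda}$ given $A$. Apply the tail bound of Lemma 6.3(a) at $t+K$, divide by $\mathbb P_{\theta,\lambda}(A)$, and integrate over $t$. This gives
$$\mathbb E_\theta^AG\le\lambda+C\big(\sqrt{(n+\lambda)K}+K\big)\le C\Gamma .\tag{6}$$

Put $q=\ell_2+G\cos^2\delta$ and $\mathcal L(\theta)=\log F(\lambda q)$. Dots denote derivatives in $\theta$, and $h,h'$ are evaluated at $\lambda q$. We have
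$$|\dot q|\le2G|\cos\delta|,\qquad\dot q^2\le4Gq\sin^2\delta,\qquad\ddot q=-2G\cos2\delta .$$
Since $-h'\le h/(2\lambda q)$,
$$-\ddot{\mathcal L}=-\lambda h\ddot q-\lambda^2h'\dot q^2\le2\lambda Gh(\cos2\delta+\sin^2\delta)=2\lambda Gh\cos^2\delta .$$
Now use $h\le1/(2n)$, $h\le1/(2\sqrt{\lambda q})$ and $q\ge G\cos^2\delta$. They give
$$\max\{|\dot{\mathcal L}|,-\ddot{\mathcal L}\}\le2\lambda Gh|\cos\delta|\le\Xi(G),\qquad\Xi(x)=\min\{\lambda x/n,\sqrt{\lambda x}\}.\tag{7}$$
The function $\Xi$ is increasing and concave, so (6) implies $\mathbb E_\theta^A\Xi(G)\le C\Xi(\Gamma)$.

Let $\psi(\theta)=\log\mathbb P_{\theta,\lambda}(A)$. Gaussian tails justify differentiation under the integral. Thus $\dot\psi=\mathbb E^A_\theta\dot{\mathcal L}$, and the Fisher information of the conditional family is
$$\mathcal I(\theta)=\operatorname{Var}^A_\theta\dot{\mathcal L}=\ddot\psi-\mathbb E^A_\theta\ddot{\mathcal L}.$$
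Take the prior $\varphi(\theta)=\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. It vanishes at both ends, so (7) yields
$$\int\varphi\,\mathcal I=-\int\dot\varphi\,\dot\psi-\int\varphi\,\mathbb E^A_\theta\ddot{\mathcal L}\le C\Xi(\Gamma).$$
The van Trees inequality [11] states that every estimator $\tilde\theta$ satisfies
$$\int\varphi\,\mathbb E^A_\theta(\tilde\theta-\theta)^2\ge\Big(\int\varphi\,\mathcal I+\int\dot\varphi^2/\varphi\Big)^{-1}.$$
The right side is at least $c/(1+\Xi(\Gamma))\ge c'\rho(\sqrt{\lambda\Gamma})$. Finally, $|\tilde r-r|\ge|\arctan\tilde r-\theta|$. ∎

**Proof of Theorem 1.2.** *Lower bound.* By convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(\mathbb P_{\theta,\Lambda}\|\mathbb P_{\theta,\lambda})\le(\sqrt\Lambda-\sqrt\lambda)^2/2\le\Lambda/2 .$$
By (2) and $h\le1/(2n)$, the same divergence is at most
$$\frac{(\Lambda-\lambda)(n+\Lambda)}{2n}-\frac{\Lambda-\lambda}2\le\frac{\Lambda^2}{2n}.$$
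Data processing gives $\mathrm{KL}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$. So every check accepting level $\Lambda$ satisfies
$$\mathbb P_{\theta,\lambda}(A)\ge\tfrac14\exp\big(-\min\{\Lambda,\Lambda^2/n\}\big)\qquad(\lambda\le\Lambda,\ |\theta|\le\theta_0).\tag{8}$$
Since $\Lambda\ge\sqrt n$, Lemma 6.4 applies with $\Gamma\le C\Lambda$.

*Upper bound.* Let $A=\{G\ge\Lambda/2\}$. If $s\ge\Lambda$, then $A^c$ implies $|S-\mathbb ES|>s/2$. Lemma 6.3(a) gives the stated failure probability, which is at most $1/2$ for large $C_0$. It also gives $\mathbb E[\sin^2\delta\mid A]\le16\rho(s)$, which suffices in this case.

Now let $\lambda\le s\le\Lambda$. We claim that $\mathbb E[\ell_2\mid G]\le2n+s$. For $n=1$ we have $\ell_2=0$. For $n\ge2$, the Wishart eigenvalue density [15, Chapter 3] and (2) show that, given $(G,\delta)$, the variable $\ell_2$ has density
$$p(l)\propto\big(l(l+G)\big)^{(n-3)/2}e^{-l}F\big(s(l+G\cos^2\delta)\big).$$
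Here $lp(l)$ vanishes at $0$ and at $\infty$, so $1+l(\log p)'(l)$ has mean zero. On the other hand,
$$1+l(\log p)'(l)\le n-l+\tfrac12\sqrt{sl}\le n-\tfrac l2+\tfrac s8 .$$
This proves the claim.

On $A$ we have $G\ge s/2$. Lemma 6.2 and Jensen's inequality give
$$\mathbb E[\sin^2\delta\mid G]\le C\,\frac{n+\sqrt{s(2n+s+G)}}{sG}\le C\Big(\frac n{sG}+\frac1{\sqrt{sG}}\Big).$$
Hence $\mathbb E[\sin^2\delta\mid A]\le C\rho(\sqrt{s\Lambda})$ for every $\theta$, and (1) completes the proof. ∎

**Proof of Theorem 1.3.** The lower bound is Lemma 6.4. For the upper bound, put $\Lambda=\max\{K/2,\sqrt{nK/2}\}$. Then $\min\{\Lambda,\Lambda^2/n\}=K/2$ and $\Gamma\asymp\lambda+\Lambda$.

If $\Lambda\ge\max\{\lambda,C_0\sqrt n\}$, then $K\ge4$, and we use the check $\{G\ge\Lambda/2\}$. Its probability does not depend on $u$. That probability is at least $1/2$ for $s\ge\Lambda$, and at least $e^{-K/2}/4\ge e^{-K}$ for $s\le\Lambda$, by (8). Theorem 1.2 bounds the loss.

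Otherwise $\Gamma\asymp\lambda+\sqrt n$, so $\rho(\sqrt{\lambda\Gamma})\asymp\rho(\lambda)$. The check that always passes then suffices, by (1) and Lemma 6.3(a). ∎

**Proof of Theorem 2.1.** We have $2I'(g)=g/(1+\sqrt{1+g^2})$ and $2J'(\beta)=\beta/(1+\beta)$. Hence $I'(\beta)<J'(\beta)<\sqrt2I'(\sqrt2\beta)$. Integrating from zero gives $\beta<g_\beta<\sqrt2\beta$.

Under $\mathbb P_0$, the variables $y_i^2-x_i^2$ and $y_i^2-1$ have Cramér rate functions $I$ and $J$. Moreover, $\operatorname{Re}S=G\cos2\hat\theta$ and $\ell_1\cos^2\hat\theta\le\|Y\|^2\le\ell_1$, where $\hat\theta$ is uniform and independent of the eigenvalues. Restricting $\hat\theta$ to arbitrarily small neighborhoods of zero gives, for fixed $g,x>0$,
$$\mathbb P_0(G\ge gn)=e^{-nI(g)+o(n)},\qquad\mathbb P_0(\ell_1\ge(1+x)n)=e^{-nJ(x)+o(n)}.\tag{9}$$

*Lower bound.* Let $A$ accept level $\beta n$. By (2), the function $\alpha(v)=\mathbb P(A\mid\|Y\|^2=v)$ is the same under $\mathbb P_0$ and under $\mathbb P_{0,\beta n}$. Under the latter law, $\|Y\|^2$ lies within $n^{2/3}$ of $(1+\beta)n$ with probability tending to one. Its density is at most one, being a mixture of central chi-squared densities. So the integral of $\alpha$ over this interval is at least $1/3$ for large $n$. The $\chi_n^2$ density there is $e^{-nJ(\beta)+o(n)}$, and therefore
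$$\mathbb P_0(A)\ge e^{-nJ(\beta)-o(n)}.\tag{10}$$

Let $\bar{\mathbb P}$ be the average of $\mathbb P_{\theta,\lambda}$ over uniform $\theta$, and fix $g>g_\beta$. Since $\lambda=o(n)$, Lemma 6.3(b) with large fixed $p$, together with (9) and (10), gives $\bar{\mathbb P}(G\ge gn\mid A)\to0$.

The posterior density of $\delta$ is the density in the proof of Lemma 6.2. It is even and decreasing in $|\delta|$ on $[-\pi/2,\pi/2]$. So $\sin2\delta$ has posterior mean zero and $\cos2\delta$ has nonnegative posterior mean, which makes $\hat\theta$ the Bayes estimator. Its posterior loss is at least $M(\lambda G/(2n))$. Thus the conditional Bayes loss is at least
$$(1-o(1))M(\lambda g/2)=\frac{1-o(1)}{g\lambda}.$$
Let $g\downarrow g_\beta$.

If $A=\{G\ge t\}$ accepts level $\beta n$, then $t\le(\beta+o(1))n$ by Lemma 6.3(a). In that case (10) holds with $I(\beta)$ in place of $J(\beta)$, and the same argument applies to every $g>\beta$.

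*Upper bound.* Fix $g\in(\beta,g_\beta)$, and choose $\beta'\in(0,\beta)$ with $J(\beta')>I(g)$. We use $\hat\theta$ and the check
$$A=\{G\ge gn\}\cup\{G\ge\beta n/2,\ \ell_1\ge(1+\beta')n\}.$$

If $s\ge\beta n$, the second event has probability tending to one uniformly, by Lemma 6.3(a) and $\ell_1\ge\|Zb\|^2$. So $A$ accepts level $\beta n$, and the conditional loss is $O(1/n)$ at these energies.

If $\lambda\le s\le\eta n$, then Lemma 6.3(b) and (9) give
$$\mathbb P\big(\ell_1\ge(1+\beta')n\mid A\big)\le\exp\Big(n\Big[\frac{p\eta}2-\Big(1-\frac1p\Big)J(\beta')+I(g)+o(1)\Big]\Big).$$
This is at most $e^{-cn}$ when $p$ is large and then $\eta$ is small. On the rest of $A$ we have $G\ge gn$ and $\ell_1\le(1+\beta)n$. By Lemma 6.2, the conditional loss is at most
$$M\Big(\frac{\lambda g}{2+2\sqrt{\eta(1+\beta)}}\Big)+e^{-cn}=\frac{1+\sqrt{\eta(1+\beta)}+o(1)}{g\lambda}.$$

If $\eta n\le s\le\beta n$, then $\mathbb P(A)\ge e^{-Cn}$, and $G\ge\beta n/2$ on $A$. Lemmas 6.2 and 6.3(c) bound the conditional loss by $O(1/n)$ for fixed $\eta$.

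Since $1/n=o(1/\lambda)$, letting $\eta\downarrow0$ and then $g\uparrow g_\beta$ finishes the proof. ∎

**Proof of Proposition 3.1.** Replacing $Z$ by $ZH^T$, for invertible $H$, preserves $\tau_1,\tau_2$ and maps the eigenvector $v$ to $Hv$. Choose $H$ to standardize the noise and rotate the signal into the first column. Its condition number is at most $R$. As in (1), it therefore suffices to bound $\mathbb E[\sin^2\omega\mid A]$, where $\omega$ is the angle between the new eigenvector and the first axis.

Put $k=n/2$. The normalized pair differences carry energy $s_-=s\|\nu\|^2/(2\|\mu\|^2)\le c_0s/2$, and the pair sums carry $s_+=s-s_-$. The matrices $W_+$ and $W$ have means $\operatorname{diag}(k+s_+,k)$ and $\operatorname{diag}(n+s,n)$, and their entries have variance $O(n)$. If $s\ge\beta n$ and $c_0\le1/4$, the value of $\tau_1-\tau_2$ at these means is
$$\frac{s_+-s_-}{2(n+s)}\ge\frac{3\beta}{8(1+\beta)} .$$
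Chebyshev's inequality gives $\mathbb P(A)\ge1-C/n$. Applying Lemma 6.3(b) to a constant signal of energy $\beta n$ then gives $\mathbb P_0(A)\ge e^{-\beta n}/4$.

Write $W=LL^T$, with $L$ lower triangular with positive diagonal, and put $Q=L^{-1}W_+L^{-T}$. Under $\mathbb P_0$, the quantities
$$L_{11}^2\sim\chi^2_n,\qquad L_{21}\sim N(0,1),\qquad L_{22}^2\sim\chi^2_{n-1},\qquad Q$$
are independent, and the law of $Q$ is rotation invariant [15, Theorems 3.2.14 and 3.3.1]. Applying (2) separately to sums and differences, the likelihood ratio of $(L,Q)$ is
$$e^{-s/2}F_k\big(s_+L_{11}^2Q_{11}\big)\,F_k\big(s_-L_{11}^2(1-Q_{11})\big).$$
This has two consequences. First, $\mathbb P(A)\ge e^{-Cn}$, so given $A$ we have $n/C_2\le L_{11}^2\le C_2n$ except with probability $e^{-n}$. Here $C_2$ does not depend on $c_0$. Second, $L_{21}$ and $L_{22}$ keep their null laws given $(L_{11},Q)$.

The eigenvalues of $Q$ are $\tau_1,\tau_2$. Write its leading eigenvector as $(\cos\delta,\sin\delta)^T$, so that $Q_{11}=\tau_1-(\tau_1-\tau_2)\sin^2\delta$. Given $(L_{11},\tau_1,\tau_2)$, comparison (4) applies with
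$$\kappa_1=L_{11}^2(\tau_1-\tau_2)\Big[\frac{s_+}{2(k+\sqrt s\,L_{11})}-\frac{s_-}{2k}\Big].$$
On $A$, with $L_{11}^2$ in the range above, $\kappa_1\ge cs$ if $c_0$ is small enough. There $\sin^2\delta$ has conditional mean at most $C/s$.

Since $W_+W^{-1}=LQL^{-1}$, we have $\tan\omega=(L_{21}+L_{22}\tan\delta)/L_{11}$. On the same range of $L_{11}$,
$$\mathbb E[\sin^2\omega\mid L_{11},Q]\le\min\{1,\ C_2(1/n+\tan^2\delta)\}\le C(1/n+\sin^2\delta).$$
As $s\le Bn$, this proves the bound $C/s$.

For optimality, take unit variances and $\nu=0$. The pair sums follow the original model in dimension $k$, and the differences are independent randomization. The proof of the lower bound in Theorem 1.2 used only the energies $\lambda$ and $\Lambda=\beta n$, so it applies here. ∎

**Proof of Proposition 4.1.** We may assume $s\ge4\Delta^2$, since the loss is bounded. Take a singular value decomposition
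$$\mathbb EZ=\sqrt{s_1}\,u_1b_1^T+\sqrt{s_2}\,u_2b_2^T,\qquad s_1\ge s_2 .$$
Weyl's inequality gives $|\sqrt{s_1}-\sqrt s|\le\Delta$ and $s_2\le\Delta^2$. Let $\theta_1$ be the angle of $b_1$. Applying $\mathbb EZ$ to a unit vector orthogonal to $b$ gives
$$\sin^2(\theta_1-\theta)\le\Delta^2/s_1\le C/s .\tag{11}$$
As in Lemma 6.3(a), $|\mathbb ES|=s_1-s_2$ and $\mathbb E|S-\mathbb ES|^2=8(n+s_1+s_2)$. Chebyshev's inequality gives the claim about $\mathbb P(A)$.

Let $\mathbb P_1$ be the law with mean $\sqrt{s_1}u_1b_1^T$, and let $\Pi$ be the projection onto $u_1^\perp$. For functions of $W$, we may average over unit vectors $u_2\perp u_1$. The likelihood ratio with respect to $\mathbb P_1$ then becomes $e^{-s_2/2}F_{n-1}(s_2\|\Pi Zb_2\|^2)$. By Lemma 6.1, it lies between
$$e^{-\Delta^2/2}\qquad\text{and}\qquad\exp\big(\Delta^2\|Z\|_F^2/(2n-2)\big).$$
Hence $\mathbb P(A)\ge c\,\mathbb P_1(A)\ge e^{-Cn}$, using Lemma 6.3(b) and (9). By Lemma 6.3(c) and the proof of Theorem 1.2,
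$$\mathbb E[\sin^2(\hat\theta-\theta_1)\mid A]\le C\,\mathbb E_1[\sin^2(\hat\theta-\theta_1)\mid A]+e^{-n}\le C/s .$$
Combining this with (11) and (1) completes the proof. ∎
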